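# The Limits of Rank-Based Debiasing in Contrastive Learning: Sharp Rates for Monotone Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian contrastive learning (BCL) corrects for false negatives by weighting each unlabeled sample with a decreasing function of its rank. The function is computed from the class prior and the AUC, that is, from labeled batches of size two. We determine how far this approach can be taken. Suppose that the probability of being a true negative is an unknown nonincreasing function of rank, shared by all anchors. For each of $M$ anchors, we observe only the labels of $n$ candidates, sorted by score. For every fixed prior in $(0,1)$, every fixed AUC in $(1/2,1)$ and all $M\ge n\ge2$, the minimax error in the mean true-negative score is

$$\Theta\big(n^{-3/4}\min\{n,\log M\}^{-5/4}\big).$$

For $M<n$ we determine the error within a factor of order $\log n$. Even infinitely many anchors leave an error of order $n^{-2}$. Methods that use only the frequency of true negatives at each rank cannot identify the mean more accurately than order $n^{-1}$.

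## 1. Introduction

Self-supervised contrastive learning draws its negatives from unlabeled data, so some of them belong to the anchor's class. Removing their effect on the loss requires the mean similarity score of the true negatives.

Liu, Wang and Li (2023) proposed BCL, which estimates this mean by importance weighting. Score distributions vary between anchors, so BCL works with ranks. It writes each class-conditional law as a mixture of two order statistics and sets the mixture coefficient to the AUC. The resulting posterior is a decreasing function of rank, common to all anchors.

This raises a question. If we keep a common decreasing posterior, but drop the mixture formula and replace labeled pairs by labeled batches of size $n$, how accurate can the correction be?

In this work we answer that question for any fixed nondegenerate prior and AUC.

- **An error floor.** The law of the sorted labels determines the true-negative mean within $O(n^{-2})$. Two explicit decreasing posteriors agree on all $2^n$ label probabilities and attain this order.
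- **The need for joint statistics.** The $n$ per-rank frequencies, which are the natural data for fitting a mixture of $n$ order statistics, leave an ambiguity of order at least $n^{-1}$.
- **The finite-sample rate.** With $M\ge n$ anchors, the optimal error has order $n^{-3/4}\min\{n,\log M\}^{-5/4}$. Reaching the floor therefore takes exponentially many anchors.

## 2. Related Work

At unit temperature, similarity scores lie in $[1/e,e]$. For an anchor with positive score $\hat x^+$ and $N$ negatives, the large-batch form of the supervised contrastive loss is

$$\log(1+N\theta/\hat x^+), \tag{1}$$

where $\theta$ is the mean true-negative score. Its derivative in $\theta$ lies in $[1/(2e),e]$, so errors in $\theta$ and in (1) have the same order. Chuang et al. (2020) and Robinson et al. (2021) debias with additional positives for each training anchor. BCL instead transfers a posterior from validation data. Diakoloukas et al. (2027) show, in error auditing, that an unlabeled pool and a prevalence do not identify the latent error class. Our lower bounds allow labels and impose monotonicity.

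The probabilities of sorted label sequences are the subsequence densities of a word limit. Hàn, Kiwi and Pavez-Signé (2020) show that the densities of all lengths determine the limit. Chang et al. (2016) study the related inversion of signatures of monotone paths. Tian et al. (2017) and Vinayak et al. (2019) obtain rates $1/n$ and $(n\log M)^{-1/2}$ for learning a binomial mixing law from many small batches. We know of no earlier minimax rate for sorted labels under monotonicity.

Several of our tools are borrowed:

- Modulated band-limited functions give counterexamples to reconstruction from higher-order correlations (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003). Rivkin et al. (2024) use a modulated bump in trace reconstruction.
- Recovering a law, up to translation, from differences of three independent copies is due to Kotlarski (1967).
- Locating the edge of a measure by zeros of orthogonal polynomials is classical; see de Klerk and Laurent (2020).
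- The scale $n^{-3/4}$ is that of Bahadur's (1966) local empirical process.
- Proposition 3.2 uses the standard duality between moment matching and polynomial approximation, as in Cai and Low (2011).

## 3. The Proposed Method

### 3.1 False Negatives and the Rank Posterior

An anchor has a continuous score distribution function $\Phi$ on $[1/e,e]$. The rank $U=\Phi(\hat x)$ of an unlabeled sample is uniform on $[0,1]$. Let $Y=1$ mark a true negative and $Y=0$ a false negative. We assume that

$$g(u)=\mathbb P(Y=1\mid U=u)$$

is nonincreasing and is the same for all anchors. Put $G(u)=\int_0^u g$. The class priors and the AUC are

$$\tau^-=1-\tau^+=G(1),\qquad \alpha=\frac{\int_0^1(1-u)g(u)\,du-(\tau^-)^2/2}{\tau^+\tau^-}. \tag{2}$$

Fix $\tau^-\in(0,1)$ and $\alpha\in(1/2,1)$. Let $\mathcal G$ be the set of nonincreasing $g:[0,1]\to[0,1]$ with these values. The true-negative mean is

$$\theta_g(\Phi)=e-\frac1{\tau^-}\int_{1/e}^{e}G(\Phi(z))\,dz.$$

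Taking $\Phi$ constant on most of the interval shows that

$$\sup_\Phi|\theta_g(\Phi)-\theta_{g'}(\Phi)|=\frac{e-1/e}{\tau^-}\|G-G'\|_\infty. \tag{3}$$

Throughout, a prime marks a second posterior and its associated quantities.

A validation anchor supplies $n$ independent pairs $(U_i,Y_i)$. We observe its **word**, the labels listed in increasing order of score. Its law on $\{0,1\}^n$ is $P_g$. For $n=2$, knowing $P_g$ is equivalent to knowing the prior and the AUC. Define

$$\mathcal R(n,M)=\inf_{\hat\theta}\sup_{g\in\mathcal G,\ \Phi}\mathbb E|\hat\theta-\theta_g(\Phi)|.$$

The estimator may be randomized. It receives $M$ independent words, $\tau^-$, $\alpha$ and the exact distribution $\Phi$ of a new anchor. Write

$$L=\min\{n,\log(eM)\},\qquad \varepsilon_{n,M}=n^{-3/4}L^{-5/4}.$$

### 3.2 Calculation of Importance Weights

For $\lambda\in[0,1]$, the function $H(u)=G(u)-\lambda u$ is concave and 1-Lipschitz. Let $s(\lambda)=\max H$. Since $G(u)=\min_\lambda\{s(\lambda)+\lambda u\}$,

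$$\|G-G'\|_\infty\le\sup_\lambda|s(\lambda)-s'(\lambda)|. \tag{4}$$

We select random points at which $H$ is nearly maximal, and then locate the upper edge of the law of their values.

Let $n_0,C_1,C_2$ be sufficiently large absolute constants. Suppose for now that $n\ge n_0$ and $M\ge100\log n$. Set

$$d=\lfloor n/7\rfloor,\quad \ell=\min\{d,L+10\log n\},\quad h=\sqrt{\ell/d},$$

$$b=C_1h^{3/2},\quad B=8b,\quad J=\lfloor L/1000\rfloor.$$

Then $h\le1$ and $\ell\ge\max\{L/8,10\log n\}$.

Randomly numbering the letters of a word reproduces the labels and relative order of an i.i.d. sequence. Split this sequence into seven groups of size $d$, discarding the remainder. For each group define

$$\hat F(u)=\frac1d\sum_i\mathbf 1\{U_i\le u\},\qquad \hat H(u)=\frac1d\sum_i(Y_i-\lambda)\mathbf 1\{U_i\le u\}.$$

#### 3.2.1 Sampling Near a Maximum

Fix $\lambda,v\in[0,1]$ and $a\in\{2,4\}$. From one group, form the intervals

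$$V_a=\{u\in[0,1]:|\hat F(u)-v|\le ah\},$$

$$I_a=\operatorname{conv}\{u\in V_a:\hat H(u)\ge\max_{V_a}\hat H-2b\}.$$

Let $Z_a$ be the first point of a second group, in its random numbering, that lies in $I_a$. If there is none, use that group's first point.

#### 3.2.2 Level and Shape Statistics

The *level statistic* is $T_a=\hat H(Z_a)$, where this $\hat H$ comes from the seventh group.

For the *shape statistics*, use the first six groups to obtain independent copies $Z^1,Z^2,Z^3$ of $Z_4$. Take integers $k=(k_1,k_2,k_3)$ with $\sum k_j=0$ and $|k_j|\le J$. Draw $K\sim\mathrm{Poisson}(d/2)$. Using the seventh group, put

$$\zeta_i=(Y_i-\lambda)\sum_{j=1}^3k_j\mathbf 1\{U_i\le Z^j\},\qquad S_k^*=\prod_{i=1}^K\Big(1+\frac{2\zeta_i}{dB}\Big).$$

Set $S_k=S_k^*$ if $K\le d$ and $|S_k^*|\le e^{L/16}$, and set $S_k=0$ otherwise. Both $T_a$ and $S_k$ can be computed from labels and relative order alone.

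#### 3.2.3 The Weights

Let $\lambda$ and $v$ range over $\Gamma=\{i/n^2:0\le i\le n^2\}$. Estimate the mean of every $T_a$ and $S_k$ by the median of means over the $M$ words, with failure probability $n^{-9}$. Choose $\hat g\in\mathcal G$ whose expectations match these estimates within the respective tolerances

$$\delta_T=C_2h\sqrt{\log n/M},\qquad \delta_S=C_2e^{L/16}\sqrt{\log n/M}.$$

To be definite, take the first match in a fixed countable $L^1$-dense subset of $\mathcal G$, or its first element if there is no match. Appendix A.6 covers the remaining values of $n$ and $M$.

Given $N$ sorted unlabeled scores of a new anchor, output

$$\omega_i=\frac N{\tau^-}\Big[\hat G\Big(\frac iN\Big)-\hat G\Big(\frac{i-1}N\Big)\Big],\qquad \hat\theta_N=\frac1N\sum_{i=1}^N\omega_i\hat x_{(i)}.$$

Like the debiasing weights of BCL, these weights are nonnegative, nonincreasing and at most $1/\tau^-$.

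### 3.3 Theoretical Analysis

Let $n\ge2$. In the statements below, $c>0$ depends only on $(\tau^-,\alpha)$, and $C$ is absolute.

**Theorem 3.1 (Identification Limit).**

(i) If $g,g'$ are nonincreasing and $P_g=P_{g'}$, then $\|G-G'\|_\infty\le\pi^2/n^2$.

(ii) There are $g,g'\in\mathcal G$ with $P_g=P_{g'}$ and $\|G-G'\|_\infty\ge c/n^2$.

*Proof.* See Appendix A.3.

The consistency lemma of BCL lists three conditions: i.i.d. scores, a given prior and a given AUC. By (3) and part (ii), no estimator using only this information is consistent, even for monotone posteriors. The mixture formula used in that lemma's proof is therefore an additional assumption.

**Proposition 3.2 (Per-Rank Frequencies).** There are $g,g'\in\mathcal G$ with $\|G-G'\|_\infty\ge c/n$ such that each individual letter of the word has the same law under $g$ and $g'$.

*Proof.* See Appendix A.4.

**Theorem 3.3 (Minimax Estimation Error).** For all $M\ge1$,

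$$c\Big(\varepsilon_{n,M}+\frac1{\sqrt{nM}}\Big)\le\mathcal R(n,M)\le\frac C{\tau^-}\Big(\varepsilon_{n,M}+\frac{\log n}{\sqrt{nM}}\Big).$$

In particular, $\mathcal R(n,M)\asymp\varepsilon_{n,M}$ for $M\ge n$. The estimator $\hat\theta_N$, which does not know $\Phi$, satisfies the upper bound with an additional term $e/(2\tau^-\sqrt N)$.

*Proof.* See Appendices A.5 and A.6.

The exponents can be read as follows. Ranks locate a point within $h\asymp\sqrt{L/n}$. Inside that window, labels compare values of $H$ within $h^{3/2}$. Moments up to order $L$ then locate the edge more finely by a factor $L^2$. The result is $h^{3/2}/L^2\asymp\varepsilon_{n,M}$.

## 4. Conclusion

For a common monotone posterior learned from sorted labels, we have found the optimal debiasing error up to constants whenever $M\ge n$. A factor of at most order $\log n$ remains for smaller $M$. We have not optimized the constants, and we make no claim that the fitting step is computationally efficient. The results concern estimation of the loss for a fixed encoder. Their effect on training remains to be studied.

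## Appendix A. Theoretical Analysis

Appendix A.1 gives two auxiliary lemmas, and A.2 constructs the hard pair of posteriors. Appendices A.3–A.6 prove the results in order. Constants may change from line to line.

### A.1 Auxiliary Lemmas

For $r\ge1$, let $y_1<\dots<y_r$ be the zeros of the degree-$r$ Legendre polynomial on $[0,1]$. Its explicit form is

$$\prod_{i=1}^r(1-y/y_i)=\sum_{j=0}^r\binom rj\binom{r+j}j(-y)^j.$$

Hence $\sum_i1/y_i=r(r+1)$ and $\prod_i1/y_i\le4^r$. Together with Bruns' inequality (Szegő, Theorem 6.21.2), which supplies the upper bound, this gives

$$\frac1{r(r+1)}\le y_1\le\frac{\pi^2}{(2r+1)^2}.$$

Put $q(y)=\prod_{i=2}^r(1-y/y_i)$.

**Lemma A.1 (Edge Detection).** Let $\mu$ be a finite measure on $[0,1]$ such that $y\mapsto\mu[0,y]$ is concave. Then

$$\int(y_1-y)q^2\,d\mu\ge0,\qquad\int q^2\,d\mu\ge\frac{\mu[0,1]}{8r(r+1)}.$$

*Proof.* The measure consists of a possible atom at $0$ and a nonincreasing density $f$. The atom contributes a nonnegative amount to the first integral. For the rest, $(y_1-y)f(y)\ge(y_1-y)f(y_1)$, and $\int_0^1(y_1-y)q^2\,dy=0$ by orthogonality.

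For $y\le1/(2r(r+1))$ we have $q(y)\ge1-y\sum_i1/y_i\ge1/2$. Concavity gives $\mu[0,y]\ge y\,\mu[0,1]$, which proves the second bound. ∎

We apply this lemma through the following fact. If an interval $I$ contains a maximizer of the concave function $H$, then

$$y\mapsto|\{u\in I:\max H-H(u)\le y\}|\quad\text{is concave on }[0,\infty). \tag{5}$$

Indeed, these sets are nonempty intervals. The set at an average of two levels contains the corresponding Minkowski average of the two sets.

**Lemma A.2 (Prescribing the Prior and AUC).** Let $f,f':[0,1]\to[0,1]$ be nonincreasing, with primitives $F,F'$ vanishing at $0$. Suppose that $\int f=\int f'$ and $\int uf=\int uf'$. Then there are $g,g'\in\mathcal G$ such that:

1. $g-g'$ is a rescaled copy of $f-f'$ on an interval and vanishes elsewhere, and $\|G-G'\|_\infty=c\|F-F'\|_\infty$.
2. A single randomized map sends $P_f$ to $P_g$ and $P_{f'}$ to $P_{g'}$.

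*Proof.* Choose $\sigma\in(0,1)$ with $\vartheta_0=(2\alpha-1)/(1-\sigma^2)<1$. Put $u_0=\tau^-(1-\sigma)$ and

$$g(u)=\begin{cases}\tau^-+\vartheta\tau^+,&u<u_0,\\ \tau^-+\eta\big(f((u-u_0)/\sigma)-\int f\big),&u_0\le u\le u_0+\sigma,\\ \tau^-(1-\vartheta),&u>u_0+\sigma.\end{cases}$$

Its integral is $\tau^-$. By (2), its AUC is $\frac12+\frac12\vartheta(1-\sigma^2)$ plus a term of size at most $\eta/(\tau^+\tau^-)$. That term depends on $f$ only through $\int f$ and $\int uf$.

Fix $\eta>0$ sufficiently small in terms of $(\tau^-,\alpha)$, with $\eta\le\vartheta_0\min(\tau^+,\tau^-)/2$. Then some $\vartheta\in[\vartheta_0/2,1]$ gives AUC $\alpha$, and $g\in\mathcal G$. The same $\vartheta$ works for $f'$. This proves the first claim with $c=\eta\sigma$.

To generate a word from $P_g$, draw multinomial counts for the three intervals. Generate the outer letters directly. For the middle letters, take a uniformly random subword of the required length from a word with law $P_f$. Replace each letter $y$ independently by a Bernoulli variable with mean $\tau^-+\eta(y-\int f)$. This map is the same for $f'$. ∎

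### A.2 Construction of Indistinguishable Posteriors

Let $\kappa(\xi)=(1-|\xi|)_+^2/(2\pi)$ and

$$\rho(t)=\int\kappa(\xi)\cos(\xi t)\,d\xi=\frac2\pi\,\frac{t-\sin t}{t^3}.$$

This is a probability density whose Fourier transform vanishes outside $[-1,1]$. It is entire, and $\rho(t)\asymp(1+t^2)^{-1}$ on the real line. The formula and Cauchy's estimate give, for real $t,y$,

$$|\rho(t+iy)|\le Ce^{|y|}\rho(t),\qquad|\rho(t+iy)-\rho(t)|\le C|y|\rho(t)\ \text{ if }|y|\le1. \tag{6}$$

In this subsection, $h\in(0,1]$ and $m\ge5/h$ are free parameters. Put $\rho_h(t)=\rho(t/h)/h$ and $\Delta=\sqrt h/2$. For a phase $\phi$, define

$$\gamma_\phi(t)=\frac12+\Delta\Big(\int_t^\infty\rho_h(u)\big(1+\cos(mu+\phi)\big)\,du-\frac12\Big).$$

The integrand is a probability density because $m>1/h$. Hence $\gamma_\phi$ is decreasing, with values in $[1/4,3/4]$. Let $R$ be the distribution function of $\rho$. Set $f_\phi=\gamma_\phi\circ R^{-1}$ and $F_\phi(u)=\int_0^uf_\phi$.

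**Lemma A.3 (Hidden Phase).** With absolute constants $c,C$:

(a) If $m>2n/h$, then $P_{f_\phi}$ does not depend on $\phi$.

(b) There is a law $\bar P$ with $\chi^2(P_{f_\phi}\|\bar P)\le16e^{Cnh^2-2mh}$ for every $\phi$.

(c) $F_0(1/2)-F_\pi(1/2)\ge c/(\sqrt h\,m^2)$.

*Proof.* For complex $z$ and $w\in\{0,1\}$, put

$$\Lambda_z(t)=\int_t^\infty\rho_h(u-z)(1+\cos mu)\,du,$$

$$p_z(t,w)=\rho(t-z)\Big[\tfrac12+(2w-1)\Delta\big(\Lambda_z(t)-\tfrac12\big)\Big].$$

For a word $\mathbf w$, put

$$Q_z(\mathbf w)=n!\int_{t_1<\dots<t_n}\prod_{i=1}^np_z(t_i,w_i)\,dt.$$

By (6), these functions are entire in $z$.

For real $x$, the density $p_x$ is obtained as follows. Draw a score from $\rho$, label it using $\gamma_{mx}$, and translate the score by $x$. Translation preserves order, so $Q_x=P_{f_{mx}}$. Thus $Q_z$ has period $2\pi/m$.

Write $Q_x=\sum_jc_je^{ijmx}$, and let $\langle\cdot\rangle$ denote the average over one period in $x$. Shifting the contour gives

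$$c_j(\mathbf w)e^{-jmy}=\big\langle Q_{x+iy}(\mathbf w)e^{-ijmx}\big\rangle. \tag{7}$$

(a) By (6), $|Q_{x+iy}(\mathbf w)|\le C^ne^{2n|y|/h}$. Let $|y|\to\infty$ in (7), with sign opposite to that of $j$. This gives $c_j=0$ for all $j\ne0$.

(b) Take $z=x\pm ih$. The identity theorem gives $\Lambda_z(-\infty)=1$ and $\sum_w\int p_z=1$. We may therefore estimate $\Lambda_z-\Lambda_x$ using either tail of its defining integral. By (6),

$$|\Lambda_z(t)-\Lambda_x(t)|\le C\min\{1,h/|t-x|\}.$$

It follows that

$$|p_z(t,w)-p_x(t,w)|\le C\rho(t-x)\big(h+\Delta\min\{1,h/|t-x|\}\big).$$

Since $p_x(t,w)\ge\rho(t-x)/4$,

$$\sum_w\int\frac{|p_z|^2}{p_x}=1+\sum_w\int\frac{|p_z-p_x|^2}{p_x}\le1+C(h^2+\Delta^2h)\le e^{Ch^2}.$$

Apply Cauchy–Schwarz to the integral defining $Q_z$ and sum over words. This yields

$$\sum_{\mathbf w}\frac{|Q_z(\mathbf w)|^2}{Q_x(\mathbf w)}\le e^{Cnh^2}.$$

Let $\bar P=c_0=\langle Q_x\rangle$. Apply Cauchy–Schwarz to (7), with $y=-h\operatorname{sgn}j$, to get

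$$\sum_{\mathbf w}\frac{|c_j(\mathbf w)|^2}{\bar P(\mathbf w)}\le e^{Cnh^2-2|j|mh}.$$

Summing over $j\ne0$ with the triangle inequality in this weighted norm proves (b).

(c) Write $\nu=m+\xi/h$. Since $\kappa$ is even,

$$\rho_h(t)\cos mt=\frac1h\int\kappa(\xi)\cos(\nu t)\,d\xi.$$

Integrating gives

$$\gamma_0(t)-\gamma_\pi(t)=-\frac{2\Delta}h\int\kappa(\xi)\frac{\sin\nu t}{\nu}\,d\xi.$$

Multiply by $\rho(t)$, use evenness again, and integrate over $t<0$. In both integrations the boundary term at infinity vanishes by the Riemann–Lebesgue lemma. We obtain

$$F_0(1/2)-F_\pi(1/2)=\frac{2\Delta}h\iint\frac{\kappa(\xi)\kappa(\tilde\xi)}{\nu(\nu+\tilde\xi)}\,d\xi\,d\tilde\xi.$$

Both factors in the denominator lie in $[m/2,3m/2]$, which proves (c). ∎

Since $m>4/h$, part (a) always applies to words of length two. Thus $f_0$ and $f_\pi$ have equal priors and AUCs. By (2), they satisfy the hypotheses of Lemma A.2.

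### A.3 Proof of Theorem 3.1

(i) Fix $\lambda$. For $j\le n-1$,

$$\int_0^1H(u)^j\,du=\mathbb E\prod_{i=1}^j(Y_i-\lambda)\mathbf 1\{U_i\le U_n\}.$$

The right side involves only labels and relative order, so it is determined by $P_g$.

Take $r=\lfloor n/2\rfloor$ and suppose that $s-s'>y_1$. Choose $y_*\in(y_1,s-s')$ and put $p(y)=(y_*-y)q(y)^2$. Its degree is at most $n-1$, so

$$\int_0^1p(s-H)\,du=\int_0^1p(s-H')\,du.$$

The left side is positive by (5) and Lemma A.1. The right side is nonpositive because $s-H'>y_*$ everywhere. This is a contradiction. By symmetry, $|s-s'|\le y_1\le\pi^2/n^2$, and (4) completes the proof.

(ii) Apply Lemma A.3(a) and (c) with $h=1$ and $m=5n$, followed by Lemma A.2. ∎

### A.4 Proof of Proposition 3.2

Bernstein (1914) proved that every polynomial of degree at most $n$ has uniform distance at least $c/n$ from $|x-1/2|$ on $[0,1]$. By Hahn–Banach duality and the Jordan decomposition, there are probability measures $\mu,\mu'$ on $[0,1]$ with equal moments through degree $n$, whose integrals of $|x-1/2|$ differ by at least $2c/n$.

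Put $f(u)=\mu((u,1])$ and $f'(u)=\mu'((u,1])$. Then $f-f'$ is orthogonal to all polynomials of degree at most $n-1$. Also $F(1/2)=\int\min(x,1/2)\,d\mu$, so $|F(1/2)-F'(1/2)|\ge c/n$.

Lemma A.2 preserves the orthogonality and the order of the separation. The probability that letter $i$ equals one is

$$\int_0^1g(u)\,n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}\,du,$$

and is therefore the same for $g$ and $g'$. ∎

### A.5 Proof of Theorem 3.3: Lower Bound

Suppose that the laws of the $M$ words under $g,g'\in\mathcal G$ have total variation distance at most $1/2$. Le Cam's two-point inequality and (3) give

$$\mathcal R(n,M)\ge\tfrac14\sup_\Phi|\theta_g(\Phi)-\theta_{g'}(\Phi)|\ge c\|G-G'\|_\infty.$$

By Lemma A.2, it suffices to find such a pair $f,f'$ with equal values of $\int f$ and $\int uf$.

First apply Lemma A.3 with $h=\sqrt{L/n}$ and $m=AL/h$, where $A\ge5$ is a large absolute constant. If $L=n$, the word laws coincide by (a). Otherwise $L=\log(eM)$, and (b) gives $\chi^2(P_{f_\phi}\|\bar P)\le1/(100M)$. The two $M$-fold laws then have total variation distance at most $\sqrt{e^{0.01}-1}<1/2$. By (c), the separation is at least

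$$c\,h^{3/2}/L^2=c\,\varepsilon_{n,M}.$$

Next take

$$f_\pm(u)=\frac34-\frac u2\pm\frac{c_0}{\sqrt{nM}}(6u^2-6u+1),$$

where $c_0$ is small. These functions are decreasing and bounded away from $0$ and $1$. They have equal values of $\int f$ and $\int uf$. Even if all $U_i$ are revealed, the Kullback–Leibler divergence between the two samples is $O(c_0^2)$. Their primitives differ by $3c_0/(16\sqrt{nM})$ at $u=1/4$. Pinsker's inequality now gives the second term of the lower bound. ∎

### A.6 Proof of Theorem 3.3: Upper Bound

All constants in this subsection are absolute. We use two standard inequalities.

- **Dvoretzky–Kiefer–Wolfowitz (DKW).** The empirical distribution function of $d$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2dt^2}$ (Massart, 1990).
- **Median of means.** Given $M\ge100\log n$ i.i.d. variables of variance $\sigma^2$, the error exceeds $C\sigma\sqrt{\log n/M}$ with probability at most $n^{-9}$ (Lugosi and Mendelson, 2019).

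We prove that

$$\mathbb E\|\hat G-G\|_\infty\le C\Big(\varepsilon_{n,M}+\frac{\log n}{\sqrt{nM}}\Big). \tag{8}$$

For $n<n_0$, any $\hat g\in\mathcal G$ works, because $\varepsilon_{n,M}\ge n^{-2}$. For $M<100\log n$, let $\tilde G(u)$ be $1/n$ times the number of ones among the first $\lfloor nu\rfloor$ letters of one word. Applying DKW to $U$ and to $U+2Y$ gives $\mathbb E\|\tilde G-G\|_\infty\le C/\sqrt n$. Choosing $\hat g\in\mathcal G$ to minimize $\|\hat G-\tilde G\|_\infty$ within $1/n$ proves (8). We now assume the setting of Section 3.2.

**Step 1: The selected points.** Fix any nonincreasing $g$ and any $\lambda,v$. Let $D=[v-5h,v+5h]\cap[0,1]$. With probability at least $1-Ce^{-\ell}$, a group satisfies

$$\sup_u|\hat F(u)-u|\le h,\qquad\sup_{u,\tilde u\in D}\big|(\hat H-H)(u)-(\hat H-H)(\tilde u)\big|\le b. \tag{9}$$

The first bound is DKW. For the second, let $K_D$ count the group's points in $D$. Recall that $\ell=dh^2\le dh$. Bernstein's inequality gives $\big|K_D-d|D|\big|\le C\sqrt{dh\ell}$, and hence $K_D\le Cdh$, outside an event of probability $2e^{-\ell}$.

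Conditionally on $K_D$, apply DKW to $U+2Y$ for those points. Outside an event of probability $2e^{-2\ell}$, all increments of $d\hat H$ within $D$ lie within $C\sqrt{K_D\ell}$ of their conditional means. Those means lie within $\big|K_D-d|D|\big|$ of the increments of $dH$. Since $\sqrt{dh\ell}/d=h^{3/2}$, this proves (9) for large $C_1$.

On (9), write $s_a=\sup_{V_a}H$. Then

$$[v-(a-1)h,v+(a-1)h]\cap[0,1]\subseteq V_a\subseteq[v-(a+1)h,v+(a+1)h], \tag{10}$$

$$\{u\in V_a:H(u)\ge s_a-b\}\subseteq I_a\subseteq\{u\in V_a:H(u)\ge s_a-3b\}. \tag{11}$$

The last inclusion uses concavity. Since $H$ is 1-Lipschitz, $|I_a|\ge\min(b,h)\ge h^2$. The second group therefore misses $I_a$ with probability at most $e^{-\ell}$.

Call $Z_a$ *regular* if (9) holds for the first group and the second group meets $I_a$. This has probability at least $1-Ce^{-\ell}\ge1-Cn^{-10}$. Given regularity and the first group, $Z_a$ is uniform on $I_a$.

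**Step 2: Matching expectations.** We have $\mathbb ET_a=\mathbb EH(Z_a)$. A regular point lies within $5h$ of $v$, so

$$\operatorname{Var}T_a\le1/d+25h^2+Cn^{-10}\le Ch^2.$$

Also $|S_k|\le e^{L/16}$, and there are $O(n^6)$ statistics in total. For large $C_2$, all estimates are within half their tolerances of the true means, except with probability $O(n^{-3})$.

The expectations are $L^1$-continuous in $g$, so a match $\hat g$ then exists. Its expectations differ from those of $g$ by at most $\delta:=2\delta_T$ for level statistics and $2\delta_S$ for shape statistics.

Let $g,g'\in\mathcal G$ be any two posteriors that agree to these accuracies. We show that, for every $\lambda\in\Gamma$,

$$|s(\lambda)-s'(\lambda)|\le C(\delta+\varepsilon_{n,M}). \tag{12}$$

By symmetry, assume $s\ge s'$. Choose $v\in\Gamma$ within $n^{-2}\le h$ of a maximizer $u_*$ of $H$.

**Step 3: Localization under both posteriors.** Under $g$, (10) and (11) show that every regular draw has $u_*\in I_a$ and $H(Z_a)\ge s-3b$. Consequently

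$$s'\ge\mathbb E_{g'}H'(Z_2)\ge s-3b-\delta-Cn^{-10}. \tag{13}$$

If $\delta\ge b$, this proves (12). So assume $\delta<b$.

This forces $M\ge n^{1/4}$. Otherwise $\ell=O(\log n)$ and $b/\delta=O(n^{-1/8})$, a contradiction for large $n_0$. Hence

$$L\ge\tfrac14\log n,\qquad\ell\le41L,\qquad\delta_S\le Ce^{L/16}M^{-1/4}\le Ce^{-L/8}.$$

In particular, $J$ exceeds any required constant when $n_0$ is large.

By (13) and (10), some $u\in[0,1]$ with $|u-v|\le3h$ satisfies $H'(u)\ge s-5b$. This point belongs to $V_4$ on every regular draw under $g'$. By (11), such draws satisfy $H'(Z_4)\ge s-8b$.

Let $X$ and $X'$ have the laws of

$$\frac{H(Z_4)-s}B\quad\text{and}\quad\frac{H'(Z_4)-s}B$$

under $g$ and $g'$ respectively, conditioned on regularity. Both lie in $[-1,0]$, and

$$X'\le-\frac{s-s'}B,\qquad|\mathbb EX-\mathbb EX'|\le\frac{\delta+Cn^{-10}}B. \tag{14}$$

**Step 4: Exponential moments up to a shift.** Condition on three regular draws, under either posterior. For the analysis, extend the seventh group to an infinite i.i.d. sequence.

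Because $\sum k_j=0$, the variable $\zeta_1$ vanishes unless $U_1\in D$, and $|\zeta_1|\le J$. Also $\mathbb E\zeta_1=\sum_jk_jH(Z^j)$, with $H'$ in place of $H$ under $g'$. This has absolute value at most $JB$. The Poisson generating function gives

$$\mathbb ES_k^*=e^{\mathbb E\zeta_1/B},\qquad\mathbb E(S_k^*)^2=\exp\Big(\frac{2\mathbb E\zeta_1}B+\frac{2\mathbb E\zeta_1^2}{dB^2}\Big)\le e^{3J}.$$

Here we used $\mathbb E\zeta_1^2\le10hJ^2$, $dB^2\ge64h\ell$ and $J\le\ell$.

Since $\mathbb P(K>d)\le(e/4)^{d/2}\le e^{-L/50}$, replacing $S_k^*$ by $S_k$ changes the mean by at most $e^{3J-L/16}+e^{3J/2-L/100}$. Removing the conditioning on regularity changes the mean of $S_k$ by at most $Ce^{L/16-\ell}\le Ce^{-L/16}$. The three draws are independent, so

$$\Big|\prod_{j=1}^3\mathbb Ee^{k_jX}-\prod_{j=1}^3\mathbb Ee^{k_jX'}\Big|\le Ce^{3J-L/100}.$$

Both products are at least $e^{-J}$. Put $\psi(j)=\log\mathbb Ee^{jX}-\log\mathbb Ee^{jX'}$. Then

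$$|\psi(k_1)+\psi(k_2)+\psi(k_3)|\le\eta:=Ce^{4J-L/100}.$$

Use the triples $(j,1-j,-1)$, $(j-1,1-j,0)$ and $(1,-1,0)$. They give $|\psi(j)-\psi(j-1)-\psi(1)|\le3\eta$ for $1\le j\le J$.

Set $t=\psi(1)\in[-1,1]$. Summing gives $|\psi(j)-jt|\le3J\eta\le1$. Since $\mathbb Ee^{jX}\le1$,

$$|\mathbb Ee^{jX}-\mathbb Ee^{j(X'+t)}|\le6J\eta\qquad(0\le j\le J).$$

Recall that $J\le L/1000$. For large $n_0$, every polynomial $p$ of degree at most $J$ whose coefficients have absolute sum at most $16^J$ therefore satisfies

$$|\mathbb Ep(e^X)-\mathbb Ep(e^{X'+t})|\le e^{-J}. \tag{15}$$

**Step 5: The shift and the edge.** The polynomial $1-\sum_{j=1}^J(1-z/e)^j/j$ approximates $\log z$ within $Ce^{-cJ}$ on $[e^{-2},e]$. Its coefficients have absolute sum at most $2^{J+1}$. By (14) and (15),

$$t\le\frac{\delta+Cn^{-10}}B+Ce^{-cJ}. \tag{16}$$

Under $g$, every regular $I_4$ contains $u_*$. By (5), the law of $-X$ consists of a possible atom at $0$ and a nonincreasing density $f$.

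Let $\mu$ be the law of $y=1-e^X$, weighted by $1-y$. It consists of a possible atom at $0$ and the nonincreasing density $f(-\log(1-y))$. Its mass is at least $1/e$, and Lemma A.1 applies.

Take $r=\lfloor J/2\rfloor$ and

$$p(z)=z\,(2y_1-1+z)\,q(1-z)^2.$$

Its degree is at most $J$. The coefficients of $q(1-z)$ have absolute sum at most $\prod_i(2/y_i)\le8^r$. Those of $p$ therefore have absolute sum at most $2\cdot8^J$, so (15) applies. By Lemma A.1,

$$\mathbb Ep(e^X)=\int(2y_1-y)q^2\,d\mu\ge y_1\int q^2\,d\mu\ge cJ^{-4}>e^{-J}.$$

Thus $\mathbb Ep(e^{X'+t})>0$, and so $e^{X'+t}>1-2y_1$ with positive probability. By (14),

$$\frac{s-s'}B\le t+\frac C{J^2}.$$

Combine this with (16). Since $\ell\le41L$, we have $B/J^2\le C(L/n)^{3/4}L^{-2}=C\varepsilon_{n,M}$. This proves (12).

**Step 6: Conclusion.** The function $s$ is 1-Lipschitz, so (12) extends to every $\lambda$ at a cost of $2n^{-2}\le2\varepsilon_{n,M}$.

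If $M\le n$, then $\delta\le C\log n/\sqrt{nM}$. If $M\ge n$, both $\delta$ and $\log n/\sqrt{nM}$ are at most $C\log(eM)/\sqrt{nM}\le C\varepsilon_{n,M}$. Together with (4) and the failure probability in Step 2, this proves (8). Equation (3) then gives the upper bound for $\hat\theta=\theta_{\hat g}(\Phi)$, including its form for $M\ge n$.

Finally, let $\hat\Phi$ be the empirical distribution function of the $N$ unlabeled scores. Then $\hat\theta_N$ is the mean of the distribution function $\hat G(\hat\Phi)/\tau^-$. Since $\hat G$ is 1-Lipschitz,

$$\mathbb E|\hat\theta_N-\theta_{\hat g}(\Phi)|\le\frac1{\tau^-}\int_{1/e}^e\mathbb E|\hat\Phi(z)-\Phi(z)|\,dz\le\frac e{2\tau^-\sqrt N}.\qquad∎$$
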